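# Limits of Tracking Stationary Points in Time-Varying Smooth Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iwakiri, Kamijima, Ito and Takeda showed that prediction-correction with sampling period $h$ keeps the gradient norm at $O(h)$ on average over time. They assume bounded second derivatives and a time derivative bounded both by a constant and by a multiple of the gradient norm. We determine what can be guaranteed at individual iterations under the same assumptions, in the worst case over all dimensions.

With a fixed number of oracle calls per period and a start at an exact global minimizer, the optimal gradient norm at iteration $K$ is $\Theta(hK^{1/3})$, until this quantity reaches constant size. Hence no algorithm has an error bound that is uniform in time and vanishes with $h$. If the optimality gap of the initial point stays below a fixed constant, the optimal asymptotic error is $\Theta(h^{1/3})$, and errors of intermediate size $\epsilon$ have optimal long-run frequency $\Theta(h^2/\epsilon^2)$.

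The lower bounds cover randomized algorithms that query derivatives of every order at present and past times. The hard objectives depend on $h$, have dimension polynomial in $1/h$, and have no stationary points other than global minimizers. Gradient descent with restarts and a simple output rule attains the bounds.

**Keywords.** time-varying optimization; non-convex optimization; prediction-correction method; oracle complexity; lower bound

## 1 Introduction

A real-time optimizer has to supply a decision in every sampling period. We consider the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x;t_k),\qquad t_k:=kh,$$

where $f$ is smooth and possibly non-convex in $x$. The algorithm commits to a point $x_{k|k-1}$ before $f(\cdot;t_k)$ is revealed. Its error is

$$e_k:=\|\nabla_xf(x_{k|k-1};t_k)\|.$$

Iwakiri et al. (2024) proved that time-varying gradient descent (TVGD) has average error $O(\sqrt h)$. They then introduced the condition

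$$|\nabla_tf(x;t)|\le Z\|\nabla_xf(x;t)\|, \tag{1}$$

under which their algorithm FOA-Min has average error $O(h)$. For individual iterations, their Theorem 4.2 gives two alternatives. Once an $O(h)$-stationary point has been found, each later iterate is either $O(h)$-stationary or has a value at most $O(h^2)$ above that of an earlier such iterate.

In the strongly convex theory, by contrast, the error is small at *every* late iteration. It is natural to ask whether a better algorithm could remove the second alternative. Condition (1) gives reason for hope, since it keeps the optimal value constant and limits the speed of the level sets to $Z$. We show that the second alternative cannot be removed, and we find the optimal bound on individual errors.

### 1.1 Contributions

Let $Q$ be the number of oracle calls per period and $\Delta$ a bound on the initial optimality gap. Under the assumptions of Iwakiri et al., the optimal dimension-free error at iteration $K$ has the order of

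$$\mathcal E_K:=h+\sqrt{\frac{\Delta}{QK}}+\Big(\frac{\Delta h}{Q}\Big)^{1/3}+\frac{hK^{1/3}}{Q^{2/3}}, \tag{2}$$

whenever $\mathcal E_K\le1$ (Theorems 3.1 and 5.1). The last term grows with $K$ and is present even if $\Delta=0$. For fixed $Q$, every algorithm started at an exact minimizer can be forced to an error of order $h^{2/3}$ at time $1$, and to a constant error at a time of order $h^{-2}$.

Suppose next that the gap of the initial point is at most $\Delta$ at all times. We then determine the asymptotic error and the frequency of large errors (Theorems 3.2 and 5.2). In particular, for fixed $\Delta>0$, an asymptotic error of $O(h)$ requires $Q=\Omega(\Delta/h^2)$. This is the cost of solving every sampled problem from scratch.

**Table 1.** Dimension-free guarantees under Assumption 2.1, for fixed $Q$ and small $h$. The last three rows also use Assumption 2.2(b) with fixed $\Delta>0$. The constants $c,C$ are independent of $h$.

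| Criterion | Iwakiri et al. | Optimal order |
|---|---|---|
| $e_K$ from an exact minimizer, $hK^{1/3}\le1/2$ | two alternatives | $hK^{1/3}$ |
| Long-run average of $e_k$ | $O(h)$ | $h$ |
| Frequency of $e_k\ge\epsilon$, for $Ch\le\epsilon\le ch^{1/3}$ | not stated | $h^2/\epsilon^2$ |
| $\limsup_k e_k$ | two alternatives | $h^{1/3}$ |

For fixed $Q$, the upper bounds need only one gradient of the current objective per period. To match the dependence on a growing $Q$, the algorithm also queries past times between sampling instants.

The exponent $1/3$ has a simple source. An $\epsilon$-stationary point costs about $\Delta/\epsilon^2$ queries to find and remains useful for about $\epsilon/h$ periods. The difficulty is to realize this balance under (1), which prevents us from simply switching on a hard static instance. Our objective first builds a long, gentle slope. It then steepens the whole slope while moving the level sets only a short distance.

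### 1.2 Recent Work on Tracking and Lower Bounds

For strongly convex objectives, Popkov (2005) obtained tracking error $O(h)$, and Simonetto et al. (2016) improved it by prediction. Madden et al. (2021) proved lower bounds for first-order tracking in that setting. Kamijima et al. (2025) achieved arbitrarily high order along a sufficiently smooth trajectory where the correction converges linearly. Their general non-convex guarantee is an $O(\sqrt h)$ average. Kamijima et al. (2026) studied acceleration for convex problems without strong convexity. Hallak (2026) bounded cumulative stationarity errors under a gradient-variation budget and showed that some temporal regularity is necessary. These results do not determine the error of individual iterates under (1).

The closest lower bound is the static $\Omega(\Delta/\epsilon^2)$ bound of Carmon et al. (2020), which accounts for the second term of (2). We use their technique of hiding a chain of coordinates by a random rotation, which builds on Woodworth and Srebro (2016). Smoothing a hard instance by infimal convolution appears in Guzmán and Nemirovski (2015). The geometry of our slope is inspired by Whitney's (1935) function that is non-constant on an arc of critical points.

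### 1.3 Notation

We write $\nabla_t$ for the time derivative, $\|\cdot\|$ for Euclidean and operator norms, and $\mathbf 1$ for the all-ones vector. Put $a_+:=\max\{a,0\}$, $f^*(t):=\inf_xf(x;t)$ and $\bar h:=h/Q$.

The notation $a\lesssim b$ means $a\le Cb$. In Section 4 the constant is absolute. Elsewhere it may depend only on the constants of Assumption 2.1, unless stated otherwise.

We use the following consequence of the descent lemma: if $g\ge0$ and $\|\nabla^2g\|\le L$ everywhere, then

$$\|\nabla g\|^2\le2Lg. \tag{3}$$

## 2 Preliminary

### 2.1 Assumptions

Fix arbitrary positive constants $L_1,L_2,L_3,G_2,Z$.

**Assumption 2.1.** The function $f$ is $C^2$ on $\mathbb R^d\times[0,\infty)$. At every point it satisfies (1) and

$$\|\nabla_{xx}f\|\le L_1,\qquad\|\nabla_{tx}f\|\le L_2,\qquad|\nabla_{tt}f|\le L_3,\qquad|\nabla_tf|\le G_2.$$

These are Assumptions 2.1(i)–(ii) and 4.1 of Iwakiri et al., after subtracting a function of time as they do. We place the initial point at the origin and use one of two conditions on its gap.

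**Assumption 2.2.**

- (a) $f(0;0)-f^*(0)\le\Delta$.
- (b) $f(0;t)-f^*(t)\le\Delta$ for all $t\ge0$.

For example, (b) holds with $\Delta=L_1r^2/2$ if every $f(\cdot;t)$ has a minimizer of norm at most $r$.

### 2.2 Class of Algorithms

A *$Q$-query algorithm* makes at most $Q$ adaptive queries in iteration $k=0,1,\dots$ and then commits to $x_{k+1|k}$. A query is a pair $(x,s)\in\mathbb R^d\times[0,t_k]$. The answer consists of the value and all existing partial derivatives of $f$ at that pair.

The algorithm may know all problem parameters. Its choices are arbitrary measurable functions of previous answers and a random seed. For suitable fixed $Q$, the class includes TVGD, FOA-Min and the Cauchy point algorithm of Iwakiri et al.

## 3 Proposed Method

### 3.1 TVGD with an Output Rule

A gradient observed at time $s$ bounds the error of the same point at a later time $t$, up to $L_2(t-s)$. We run TVGD and output the point for which this bound is smallest.

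**Algorithm 1.** Choose a restart period $M\in\mathbb N\cup\{\infty\}$. Set $z_0=0$ and $s_j=(j-Q+1)_+\bar h$. In iteration $k$:

1. For $j=kQ,\dots,(k+1)Q-1$, compute $g_j=\nabla_xf(z_j;s_j)$ and set $z_{j+1}=z_j-g_j/L_1$. If $M$ is finite and divides $j+1$, set $z_{j+1}=0$ instead.
2. Set $x_{k+1|k}=z_i$, where $i<(k+1)Q$ minimizes $\|g_i\|-L_2s_i$.

The output rule needs only one extra vector and one number in memory. Since $t_k-s_j\le h+(kQ-j)\bar h$, it gives

$$e_k\le\min_{kQ-r\le j<kQ}\|g_j\|+L_2(h+r\bar h)\qquad(1\le r\le kQ). \tag{4}$$

### 3.2 Convergence Error Analysis

**Lemma 3.1.** Suppose Assumption 2.1 holds, and let $A=4L_1Z^2+ZL_2$. For $g=\nabla_xf(z;s)$ and $z^+=z-g/L_1$,

$$f(z^+;t)\le f(z;s)-\frac{\|g\|^2}{4L_1}+A(t-s)^2\qquad(s,t\ge0).$$

Moreover, $f^*$ is constant.

The last assertion is Lemma 4.1 of Iwakiri et al. The proof below does not need a differentiable path of minimizers.

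*Proof.* Put $a=|t-s|$. Between times $s$ and $t$, the gradient norm at $z^+$ is at most $2\|g\|+L_2a$. The descent lemma and (1) give

$$f(z^+;t)\le f(z;s)-\frac{\|g\|^2}{2L_1}+Za(2\|g\|+L_2a).$$

Now use $2Za\|g\|\le\|g\|^2/(4L_1)+4L_1Z^2a^2$.

Applying the inequality over $n$ equal time steps yields $f^*(t)\le f(z;s)+A(t-s)^2/n$. Let $n\to\infty$, take the infimum over $z$, and exchange $s$ and $t$. ∎

**Theorem 3.1.** Under Assumptions 2.1 and 2.2(a), Algorithm 1 with $M=\infty$ satisfies $e_K\lesssim\mathcal E_K$ for every $K\ge1$.

*Proof.* Let $T=QK+\Delta/\bar h^2$. Summing Lemma 3.1 gives

$$\sum_{j<QK}\|g_j\|^2\le4L_1(\Delta+AQK\bar h^2)\lesssim T\bar h^2.$$

Use (4) with $r=\min\{QK,\lceil T^{1/3}\rceil\}$. Then

$$e_K\lesssim h+\bar h\sqrt{T/(QK)}+\bar hT^{1/3}\lesssim\mathcal E_K.\qquad∎$$

**Theorem 3.2.** Under Assumptions 2.1 and 2.2(b) with $\Delta>0$, Algorithm 1 with $M=\lceil\Delta/\bar h^2\rceil$ satisfies

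$$\limsup_{k\to\infty}e_k\lesssim h+(\Delta\bar h)^{1/3},\qquad\limsup_{K\to\infty}\frac1K\sum_{k=1}^K(e_k-2L_2h)_+^2\lesssim\bar h^2.$$

In particular, for $\epsilon\ge4L_2h$, the iterations with $e_k\ge\epsilon$ have upper density $\lesssim\bar h^2/\epsilon^2$.

*Proof.* By Lemma 3.1, each block of $M$ queries between restarts has $\sum\|g_j\|^2\lesssim M\bar h^2$. Any $r=\lceil M^{1/3}\rceil$ consecutive queries meet at most two blocks. Thus (4) gives $e_k\lesssim h+\bar hM^{1/3}$ once $kQ\ge r$, which proves the first bound.

With $r=Q$, inequality (4) gives

$$(e_k-2L_2h)_+^2\le\frac1Q\sum_{j=(k-1)Q}^{kQ-1}\|g_j\|^2.$$

Averaging proves the second bound. Markov's inequality proves the last assertion. ∎

## 4 Construction of Hard Objective Functions

We work in normalized units, with time $\tau\in\mathbb R$. The parameters are a power of two $w\ge2$ and an integer $N\ge Bw^2$, where the absolute constant $B$ is fixed below.

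The slope follows the points $\gamma_j=(1,\dots,1,0,\dots,0)\in\mathbb R^N$ with $j$ ones. They satisfy $\|\gamma_{j+\ell}-\gamma_j\|=\sqrt\ell$. A function that drops by one unit per index therefore has slope $1$ along consecutive points, but slope $\sqrt\ell$ along shortcuts across $\ell$ indices. We open these shortcuts by averaging coordinates over windows of length $\ell$.

### 4.1 A Potential on Monotone Vectors

Fix a nondecreasing $C^\infty$ function $\sigma$ that is $0$ on $(-\infty,0]$, positive on $(0,\infty)$, and $1$ on $[1,\infty)$. Put

$$W(u)=1-\sigma(8u-1)\big(1-(1-u)^2\big).$$

On $[0,1]$ this function is nonincreasing. It equals $1$ on $[0,1/8]$ and $(1-u)^2$ on $[1/4,1]$. Fix $\lambda\in(0,1]$ with $\lambda|W'|\le1/8$ and $\lambda|W''|\le1/2$ on $[0,1]$.

Let

$$\mathcal S=\{m\in\mathbb R^N:1\ge m_1\ge\dots\ge m_N\ge0\},$$

with the convention $m_i=1$ for $i\le0$. For a positive multiple $\ell$ of $4$ and $0\le n\le N$, define

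$$\bar m_j=\frac1\ell\sum_{i=j-\ell+1}^jm_i,\qquad V_{\ell,n}(m)=\sum_{j=1}^nW(\bar m_j).$$

The averaging matrix is nonnegative, with row and column sums at most one. Hence, on $\mathcal S$,

$$-\tfrac18\le\lambda\,\partial_iV_{\ell,n}\le0,\qquad\lambda\|\nabla^2V_{\ell,n}\|\le\tfrac12. \tag{5}$$

Call $v$ *admissible at $m$* if $v\ne0$, $v\ge0$ coordinatewise, and $m+v\in\mathcal S$.

**Lemma 4.1.** Let $m\in\mathcal S$.

- (a) $|V_{\ell,N}(m)-\sum_{j=1}^NW(m_j)|\lesssim\ell$ and $\|\nabla V_{\ell,N}(m)-(W'(m_i))_{i=1}^N\|\lesssim\sqrt\ell$.
- (b) If $V_{\ell,n}(m)\ge\ell/16$, some admissible $v$ satisfies $\langle\nabla V_{\ell,n}(m),v\rangle\le-\frac19\sqrt\ell\,\|v\|$.

Thus averaging creates a slope of order $\sqrt\ell$ while changing values by only $O(\ell)$, however large $N$ is.

*Proof.* (a) We have $m_j\le\bar m_j\le m_{j-\ell}$ and $\sum_{j=1}^N(m_{j-\ell}-m_j)\le\ell$. This proves the first estimate.

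For $i\le N-\ell$,

$$\partial_iV_{\ell,N}(m)=\frac1\ell\sum_{j=i}^{i+\ell-1}W'(\bar m_j).$$

These averages and $m_i$ all lie in $[m_{i+\ell},m_{i-\ell}]$. Therefore $|\partial_iV_{\ell,N}-W'(m_i)|\lesssim m_{i-\ell}-m_{i+\ell}$. The differences on the right lie in $[0,1]$ and sum to at most $2\ell$, so their squares do too. Each of the remaining at most $\ell$ coordinates contributes $O(1)$ to the squared norm.

(b) The sequence $\bar m_j$ is nonincreasing, equals $1$ for $j\le0$, and drops by at most $1/\ell$ per index. Let $r\in\{0,\dots,n\}$ be the largest index with $\bar m_r\ge1/4$, and put

$$\Gamma=\sum_{j=1}^r(1-\bar m_j)^2.$$

If $r=n$, then $\Gamma=V_{\ell,n}(m)\ge\ell/16$. If $r<n$, then $\bar m_{r+1-i}<1/2$ for $1\le i\le\ell/4$. These indices must be positive, so again $\Gamma\ge\ell/16$.

Set $v_i=1-m_i$ for $i\le r$ and $v_i=0$ otherwise. This direction is admissible. It raises $\bar m_j$ at rate $1-\bar m_j$ for $j\le r$, and at a nonnegative rate for $j>r$. Hence $\langle\nabla V_{\ell,n},v\rangle\le-2\Gamma$.

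Since $m_i\ge\bar m_{i+\ell-1}$ for $i\le r-\ell+1$, we also have $\|v\|^2\le\Gamma+\ell\le17\Gamma$. Consequently $2\Gamma/\|v\|\ge2\sqrt{\Gamma/17}\ge\sqrt\ell/9$. ∎

We now define a time-varying potential $V(m;\tau)$ and a scale $\ell(\tau)$.

- For $\tau\le0$, put $V=0$ and $\ell(\tau)=4$.
- *Growth.* For $\tau\in[n,n+1]$ with $n=0,\dots,N-1$, put $\alpha=\sigma(\tau-n)$ and
$$V=(1-\alpha)V_{4,n}+\alpha V_{4,n+1},\qquad\ell(\tau)=4.$$
Keep both unchanged on $[N,N+2]$.
- *Steepening.* For $\tau\in[N+2^i,N+2^{i+1}]$ with $2\le2^i<w$, put $\alpha=\sigma(2^{-i}(\tau-N)-1)$ and
$$V=(1-\alpha)V_{4^i,N}+\alpha V_{4^{i+1},N},\qquad\ell(\tau)=(1+3\alpha)4^i.$$
- For $\tau\ge N+w$, put $V=V_{w^2,N}$ and $\ell(\tau)=w^2$.

Both functions are smooth. The potential satisfies (5), $0\le V\le N$ and $V(\mathbf 1;\tau)=0$. From now on, $\ell$ means $\ell(\tau)$.

**Lemma 4.2.** On $\mathcal S\times\mathbb R$,

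$$|\nabla_\tau V|+|\ell'|\lesssim\sqrt\ell,\qquad\|\nabla_{\tau m}V\|+|\nabla_{\tau\tau}V|+|\ell''|\lesssim1.$$

There is an absolute constant $b\ge1$ such that, if $V(m;\tau)\ge b\ell$, some admissible $v$ satisfies

$$\langle\nabla_mV(m;\tau),v\rangle\le-\sqrt\ell\,\|v\|/36.$$

*Proof.* The two interpolated potentials differ by $O(\ell)$ in value and by $O(\sqrt\ell)$ in gradient. This is immediate during growth and follows from Lemma 4.1(a) during steepening. Since $|\alpha'|\lesssim\ell^{-1/2}$ and $|\alpha''|\lesssim\ell^{-1}$, the derivative bounds follow.

For large enough $b$, the inequality $V\ge b\ell$ forces both potentials to be at least $\ell$. Their window lengths lie in $[\ell/4,4\ell]$. Apply Lemma 4.1(b) to one with weight at least $1/2$. By (5), the other has a nonpositive derivative in the same direction. ∎

We fix $B=\lceil4(b+4)/\lambda\rceil$.

### 4.2 The Unconstrained Objective

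Let $U\in\mathbb R^{d\times N}$ have orthonormal columns $u_1,\dots,u_N$. Put $\delta=\lambda/(100N)$ and $R=(4+2\max\sigma')\sqrt N$. Define

$$H(y;\tau)=\max_{m\in\mathcal S}\Big\{\langle y-\delta\mathbf 1,m\rangle-\tfrac12\|m\|^2-\lambda V(m;\tau)\Big\}, \tag{6}$$

$$F(x;\tau)=\tfrac12\|x\|^2-\theta(\tau)\chi(x)H(U^\top x;\tau),$$

where $\theta(\tau)=\sigma(1+\tau/N)$ and $\chi(x)=1-\sigma(\|x\|/R-1)$.

By (5), the maximand in (6) is $\frac12$-strongly concave, so its maximizer $m=m(y;\tau)$ is unique. Danskin's theorem gives $\nabla_yH=m$ and $\nabla_\tau H=-\lambda\nabla_\tau V(m;\tau)$. For $\tau\ge0$ and $\|x\|\le R$, the function $F$ is a Moreau envelope. With $m=m(U^\top x;\tau)$,

$$F=\tfrac12\|x-Um\|^2+\delta\langle\mathbf 1,m\rangle+\lambda V(m;\tau),\qquad\nabla_xF=x-Um, \tag{7}$$

and this $m$ minimizes the expression for $F$ over $\mathcal S$.

Let $\rho(\tau)=\sqrt{\ell(\tau)}$ for $\tau\ge0$, and $\rho(\tau)=\sqrt{1-\theta(\tau)}+1/R$ for $\tau<0$. Then $1/R\le\rho\le\sqrt\ell\le w$.

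**Lemma 4.3.** The function $F$ is nonnegative, and its gradient in $(x,\tau)$ is Lipschitz with an absolute constant. Moreover, $|\nabla_\tau F|\lesssim\rho$ everywhere, and $\|\nabla_xF\|\gtrsim\rho$ wherever $F\ge(b+1)\ell$.

*Proof.* From (6),

$$-N\le H(y;\tau)\le\min\{\tfrac12\|y\|^2,\sqrt N\|y\|\}.$$

In particular, $F\ge0$.

Strong concavity and the bound on $\nabla_{\tau m}V$ give

$$\|m(y;\tau)-m(y';\tau')\|\lesssim\|y-y'\|+|\tau-\tau'|.$$

By Lemma 4.2, the full gradient of $H$ is therefore $O(1)$-Lipschitz. On the support of $\chi$ we have $|H|\le2R\sqrt N\lesssim N$, and the first derivatives of $H$ are $O(\sqrt N)$. The first and second derivatives of $\theta\chi$ are $O(N^{-1/2})$ and $O(N^{-1})$, respectively. The product rule proves the Lipschitz assertion.

For $\tau\ge0$, Lemma 4.2 gives $|\nabla_\tau F|\lesssim\sqrt\ell$. For $\tau<0$, the function $H$ does not vary with time. Applying (3) to $1-\sigma$ gives

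$$|\nabla_\tau F|\lesssim\sigma'(1+\tau/N)\lesssim\sqrt{1-\theta}.$$

It remains to bound $\|\nabla_xF\|$ from below when $F\ge(b+1)\ell$.

**Case 1** ($\|x\|\ge R$). We have $\|\nabla_x(\theta\chi H)\|\le(1+2\max\sigma')\sqrt N$. The choice of $R$ shows that all points with $\|x\|\ge R$ satisfy

$$\|\nabla_xF\|\ge\sqrt N\ge\rho,\qquad F\ge\tfrac12\|x\|^2-\sqrt N\|x\|\ge N. \tag{8}$$

**Case 2** ($\|x\|<R$, $\tau\ge0$). We may assume $\|\nabla_xF\|^2\le\ell$. Then (7) and $\delta N\le1$ imply $V(m;\tau)\ge b\ell$. Take $v$ from Lemma 4.2. The optimality condition in (6) gives

$$\langle m-U^\top x,v\rangle\ge-\lambda\langle\nabla_mV,v\rangle-\delta\langle\mathbf 1,v\rangle\ge\Big(\frac{\lambda\sqrt\ell}{36}-\delta\sqrt N\Big)\|v\|.$$

Since $m-U^\top x=-U^\top\nabla_xF$ and $\delta\sqrt N\le\lambda/100$, we obtain $\|\nabla_xF\|\gtrsim\sqrt\ell$.

**Case 3** ($\|x\|<R$, $\tau<0$). On this ball,

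$$F=\frac{1-\theta}2\|x\|^2+\theta\min_{m\in\mathcal S}\Big\{\tfrac12\|x-Um\|^2+\delta\langle\mathbf 1,m\rangle\Big\}.$$

This function is convex and vanishes at the origin. Since $F\ge1$ at the point considered,

$$\|\nabla_xF\|\ge\frac F{\|x\|}\ge\frac{\sqrt F}{\|x\|}\ge\max\Big\{\frac1R,\sqrt{\frac{1-\theta}2}\Big\}.\qquad∎$$

Two modifications make $F$ smooth and enforce (1) at its low values.

First, convolve the term $\theta\chi H$ with a smooth probability density supported in $\{\|\xi\|\le\eta\}\times[0,\eta]$. Call the resulting objective $\tilde F$. Its value at time $\tau$ uses only times in $[\tau-\eta,\tau]$. The convolved term has a bounded Lipschitz gradient, so $\tilde F-F\to0$ uniformly in $C^1$ as $\eta\to0$. Since $\rho\ge1/R$, we can choose $\eta\le\delta/4$, independently of $U$, so that

$$|\tilde F-F|\le1,\qquad|\nabla_\tau\tilde F|\lesssim\rho,\qquad\|\nabla_x\tilde F\|\gtrsim\rho\ \text{ wherever }\tilde F\ge(b+2)\ell. \tag{9}$$

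The Hessian of $\tilde F$ in $(x,\tau)$ has norm $O(1)$.

Second, flatten the low values by setting

$$\phi(q)=\int_{-\infty}^q\sigma(s-b-2)\,ds,\qquad\Phi_U(x;\tau)=\ell(\tau)\,\phi\Big(\frac{\tilde F(x;\tau)}{\ell(\tau)}\Big).$$

**Proposition 4.1.** The function $\Phi_U$ is $C^\infty$ and has the following properties.

- (a) Its Hessian in $(x,\tau)$ has norm $O(1)$, and $|\nabla_\tau\Phi_U|\lesssim\min\{w,\|\nabla_x\Phi_U\|\}$.
- (b) At every time its minimum is $0$, and every stationary point is a global minimizer. For $\tau\ge0$, the point $U\mathbf 1$ is a minimizer.
- (c) $\Phi_U(0;\tau)\le\min\{\tau_+,N\}$.
- (d) It is independent of $U$ and $\tau$ for $\tau\le-N$, and independent of $\tau$ for $\tau\ge N+w+1$.

*Proof.* (a) Put $q=\tilde F/\ell$ and

$$\psi(q)=q\phi'(q)-\phi(q)=\int_{-\infty}^qs\,\phi''(s)\,ds.$$

Since $\phi''\ge0$ is supported in $[b+2,b+3]$, we have $0\le\psi\le(b+3)\phi'$. Differentiation gives

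$$\nabla_x\Phi_U=\phi'(q)\nabla_x\tilde F,\qquad\nabla_\tau\Phi_U=\phi'(q)\nabla_\tau\tilde F-\psi(q)\ell'.$$

We have $|\ell'|\lesssim\rho$, because $\ell'=0$ for $\tau<0$. Hence (9) yields

$$|\nabla_\tau\Phi_U|\lesssim\phi'(q)\rho\lesssim\|\nabla_x\Phi_U\|. \tag{10}$$

The middle quantity is at most $w$.

With $D$ denoting differentiation in $(x,\tau)$,

$$D^2\Phi_U=\phi'(q)D^2\tilde F-\psi(q)D^2\ell+\frac{\phi''(q)}\ell\,(D\tilde F-qD\ell)^{\otimes2}.$$

The first two terms are bounded. Where the third is nonzero, $0<\tilde F\le(b+3)\ell$. Applying (3) to $\tilde F(\cdot;\tau)+1$ gives $\|\nabla_x\tilde F\|\lesssim\sqrt\ell$ there. Both $\nabla_\tau\tilde F$ and $\ell'$ are also $O(\sqrt\ell)$, so the third term is bounded.

(b) We have $\Phi_U\ge0$. By (10), a stationary point has $\phi'(q)=0$, and hence value $0$. For $\tau\le0$ we have $F(0;\tau)=0$. For $\tau\ge0$, the choice $m=\mathbf 1$ in (7) gives $F(U\mathbf 1;\tau)\le1$. At these points $\tilde F\le2$, so $\Phi_U=0$.

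(c) The case $\tau\le0$ was just treated. For $\tau\ge0$, the choice $m=0$ gives $F(0;\tau)\le\min\{\tau+1,N\}$. Now use $\Phi_U\le(\tilde F-(b+2)\ell)_+$.

(d) This follows from the definitions of $\theta$, $V$ and the convolution. ∎

### 4.3 Information Revealed by a Query

Call $x$ *$r$-limited* if $\|x\|>3R$, or if $|\langle u_i,x\rangle|\le\delta/2$ for all $i>r$. Put

$$\Lambda(\tau)=\begin{cases}4,&\tau\le N,\\w^2,&\tau>N.\end{cases}$$

This bounds every window length used up to time $\tau$.

Let $\Phi_U^{[s]}$ be constructed like $\Phi_U$, with the maximum in (6) restricted to vectors satisfying $m_i=0$ for $i>s$. It is smooth and depends on $U$ only through the first $s$ columns.

**Lemma 4.4.** Let $x$ be $r$-limited.

- (a) If $s\ge r+\Lambda(\tau)$, then $\Phi_U$ and $\Phi_U^{[s]}$ have the same derivatives of all orders at $(x,\tau')$ for every $\tau'\le\tau$.
- (b) If $r\le N/2$ and $\tau\ge N+w$, then $\|\nabla_x\Phi_U(x;\tau)\|\gtrsim w$.

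*Proof.* Suppose $|y_i|\le\delta$ for $i>r$, and let $m$ maximize (6) at a time at most $\tau$. We claim that

$$m_i\le\tfrac18\quad(i>r),\qquad m_i=0\quad(i\ge r+\Lambda(\tau)). \tag{11}$$

For $i>r$, inequality (5) bounds the $i$th partial derivative of the maximand by $1/8-m_i$ throughout $\mathcal S$. Replacing these coordinates by $\min\{m_i,1/8\}$ thus preserves feasibility and does not decrease the maximand. Uniqueness proves the first claim.

Next set the coordinates with $i\ge r+\Lambda(\tau)$ to zero. Every affected window lies entirely beyond index $r$, so its average stays in $[0,1/8]$, where $W$ is constant. The remaining terms of the maximand do not decrease. Uniqueness proves the second claim.

(a) If $\|x\|>3R$, then $\chi$ vanishes within distance $\delta/2$ of $x$. Otherwise (11) applies at all points within that distance. Since $\eta\le\delta/4$, the two objectives agree on $\{x':\|x'-x\|<\delta/4\}\times(-\infty,\tau]$. Their derivatives agree there by smoothness.

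(b) If $\|x\|\ge R$, then $F\ge N$ by (8). Otherwise (11) gives $W(\bar m_j)=1$ for $j\ge r+w^2$, and (7) yields

$$F\ge\lambda(N/2-w^2)\ge\lambda N/4.$$

In both cases $F\ge(b+4)w^2$, by the choice of $B$. Thus $\phi'(q)=1$, and (10) gives the assertion. ∎

**Lemma 4.5.** Fix times $\tau_1,\dots,\tau_I$ with $\sum_i\Lambda(\tau_i)\le N/2$, and let $U$ be uniformly random. Suppose a randomized procedure chooses points $p_1,\dots,p_I$ adaptively. After choosing $p_i$, it receives all derivatives of $\Phi_U$ at $p_i$ and one time of its choice not exceeding $\tau_i$.

There is $d_0=O(N^3\log N)$ such that, for $d\ge d_0$, all the points are $\lfloor N/2\rfloor$-limited with probability at least $1/2$.

*Proof.* Put $r_i=\sum_{j\le i}\Lambda(\tau_j)$. Consider a simulated run in which query $i$ is answered using $\Phi_U^{[r_i]}$. In this run, $p_i$ depends only on the seed and the first $r_{i-1}$ columns of $U$. Conditionally on these, each later column is uniform on the unit sphere of their orthogonal complement.

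For a uniform unit vector $u\in\mathbb R^n$ and $\|v\|\le1$, the spherical cap bound states that $\Pr(|\langle u,v\rangle|>a)\le2e^{-na^2/2}$ (Ball 1997). Since $I\le N$, the probability that some $p_i$ is not $r_{i-1}$-limited is at most

$$2N^2\exp\Big(-\frac{(d-N)\delta^2}{72R^2}\Big).$$

This is at most $1/2$ for $d\ge d_0=O(N^3\log N)$. Outside this event, Lemma 4.4(a) shows inductively that the simulated and actual runs coincide. ∎

## 5 Lower Bounds

### 5.1 Rescaling

Put $p=8B+76$. Given $a>0$ with $aw\le2$ and an affine function $\tau(t)$ of slope $\pm p/a$, define

$$f(x;t)=\kappa a^2\,\Phi_U\Big(\frac x{\nu a};\tau(t)\Big). \tag{12}$$

By Proposition 4.1(a), the following bounds hold up to absolute factors:

- $|\nabla_tf|$ is at most $p\nu\|\nabla_xf\|$ and at most $\kappa p$.
- The norms of $\nabla_{xx}f$, $\nabla_{tx}f$ and $\nabla_{tt}f$ are at most $\kappa/\nu^2$, $\kappa p/\nu$ and $\kappa p^2$, respectively.

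Choose first $\nu>0$ and then $\kappa\in(0,1]$ small enough that Assumption 2.1 holds. Both depend only on the constants of that assumption. The conclusion of Lemma 4.4(b) then becomes

$$\|\nabla_xf\|\ge c_0aw, \tag{13}$$

where $c_0>0$ depends only on the same constants.

### 5.2 Error at a Given Iteration

**Theorem 5.1.** There is $c>0$, depending only on the constants of Assumption 2.1, with the following property. Let $h>0$, $\Delta\ge0$ and integers $K,Q\ge1$ satisfy $\mathcal E_K\le1$.

In a dimension bounded by a polynomial in $Q/h$, there is a random $C^\infty$ objective such that every $Q$-query algorithm satisfies

$$\Pr(e_K\ge c\,\mathcal E_K)\ge\tfrac12.$$

Every realization satisfies Assumptions 2.1 and 2.2(a), and all its stationary points are global minimizers.

The distribution does not depend on the algorithm. By averaging, each algorithm also has a fixed objective on which the bound holds.

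*Proof.* We give one instance with error $\gtrsim\mathcal E_K-h$ and another with error $\gtrsim h$. The larger of the two proves the theorem.

**(a) Error of order $\mathcal E_K-h$.** Set

$$\tau_0=\lfloor\Delta/\bar h^2\rfloor,\qquad T=QK+\tau_0/p,\qquad\omega=\max\Big\{T^{1/3},\sqrt{T/(QK)}\Big\}.$$

Since $(QK+\Delta/\bar h^2)/(2p)\le T\le QK+\Delta/\bar h^2$, we have

$$\mathcal E_K-h\lesssim\bar h\omega\le\mathcal E_K\le1.$$

Let $w$ be the power of two in $(\omega,2\omega]$, and let $N=pT-w$, which is an integer. Then

$$w\ge2,\qquad w^2\le4T,\qquad w^2\min\{QK,w\}\le8T,$$

$$N\ge(p-2)T\ge\max\{32T,Bw^2\}.$$

Use (12) with $a=\bar h$, $\tau(t)=\tau_0+pt/\bar h$ and uniformly random $U$. By Proposition 4.1(c), the initial gap is at most $\bar h^2\tau_0\le\Delta$. Also,

$$\tau(t_k)=N+w-pQ(K-k).$$

At most $\min\{K,w/Q\}$ of the iterations $0,\dots,K-1$ therefore have $\tau(t_k)>N$. Count the output $x_{K|K-1}$ as one more query. The sum in Lemma 4.5 is then at most

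$$4QK+w^2\min\{QK,w\}+w^2\le16T\le N/2.$$

Since $\tau(t_K)=N+w$, Lemma 4.5 and (13) give $e_K\ge c_0\bar hw$ with probability at least $1/2$. Finally, $N\le pT\le p\bar h^{-3}$, which bounds the dimension.

**(b) Error of order $h$.** Take $w=2$, $N=4B$, $a=h$ and

$$\tau(t)=N+2-p(t_K-t)/h.$$

Then $\tau(t_{K-1})\le-N$. The initial gap is zero, and no answer received before $x_{K|K-1}$ is chosen depends on $U$. Applying Lemma 4.5 to this one point gives $e_K\ge2c_0h$ with probability at least $1/2$. ∎

In part (a), the fixed point $\nu\bar hU\mathbf 1$ minimizes $f(\cdot;t)$ for every $t\ge0$. For fixed $Q$, the $hK^{1/3}$ lower bound thus holds even when there is a global minimizer that never moves.

### 5.3 Long-Run Error

**Theorem 5.2.** There is $c>0$, depending only on the constants of Assumption 2.1, with the following property. Suppose

$$h\le\epsilon\le c\min\{1,(\Delta h/Q)^{1/3}\}.$$

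In a dimension bounded by a polynomial in $Q/h$, there is a random $C^\infty$ objective such that every $Q$-query algorithm satisfies, almost surely,

$$\liminf_{K\to\infty}\frac{|\{1\le k\le K:e_k\ge\epsilon\}|}K\ge c\,\frac{h^2}{Q^2\epsilon^2}.$$

Every realization satisfies Assumptions 2.1 and 2.2(b), and all its stationary points are global minimizers.

Here the dimension stays fixed over the infinite horizon. By Fubini's theorem, each algorithm also fails almost surely on some fixed objective.

*Proof.* Let $w$ be the least power of two with $w\ge\max\{2,Q,\epsilon/(c_0\bar h)\}$. Since $\epsilon/\bar h\ge Q$, we have $w\lesssim\epsilon/\bar h$. In particular, $\bar hw\le2$ if $c$ is small. Put

$$P_1=\lceil w^3/Q\rceil,\qquad P_2=\lceil w/Q\rceil,\qquad P=2P_1+2P_2,\qquad N=pQP_1.$$

Then $pw^3\le N\le2pw^3$, $w\le QP_2\le2w$ and $QP\le8w^3$.

Divide time into cycles of $2P$ periods. In each cycle use (12) with $a=\bar h$ and a fresh independent uniform matrix $U$. Let $\tau$ increase from $-N$ to $N+2pQP_2$ during the first $P$ periods, and decrease back to $-N$ during the other $P$ periods.

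By Proposition 4.1(d), the pieces join to form a $C^\infty$ function satisfying Assumption 2.1. By Proposition 4.1(c), the gap at the origin is always at most

$$\bar h^2N\lesssim\epsilon^3/\bar h\le c^3\Delta.$$

Thus Assumption 2.2(b) holds for small $c$.

Consider the first half of a cycle, and condition on the seed and all earlier matrices. Queries about earlier cycles reveal nothing about the current $U$. Of the $P$ iterations in this half, fewer than $2P_2$ have $\tau>N$. Count the outputs for its last $P_2$ sampling instants as additional queries. The sum in Lemma 4.5 is at most

$$4QP+2QP_2w^2+P_2w^2\le38w^3\le N/2.$$

These last $P_2$ instants all have $\tau\ge N+w$. With conditional probability at least $1/2$, all of them therefore have error at least $c_0\bar hw\ge\epsilon$.

By the strong law for bounded martingale differences, the cycles in which this happens have lower density at least $1/2$ almost surely. The iterations with $e_k\ge\epsilon$ consequently have lower density at least

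$$\frac12\cdot\frac{P_2}{2P}\ge\frac1{32w^2}\gtrsim\frac{\bar h^2}{\epsilon^2}.\qquad∎$$

For fixed $\Delta>0$ and $h\to0$, the theorem shows that a guarantee $\limsup_ke_k=O(h)$ forces $(\Delta h/Q)^{1/3}=O(h)$. This is the requirement $Q=\Omega(\Delta/h^2)$ stated in the introduction.

**Corollary 5.1.** Fix $Q$, $\Delta>0$ and $q\in[1,\infty)$, and let $h\to0$. Under Assumptions 2.1 and 2.2(b), the optimal dimension-free guarantee on

$$\limsup_{K\to\infty}\Big(\frac1K\sum_{k=1}^Ke_k^q\Big)^{1/q}$$

is $\Theta(h)$ for $q\le2$ and $\Theta(h^{(q+4)/(3q)})$ for $q\ge2$. The optimal guarantee on $\limsup_ke_k$ is $\Theta(h^{1/3})$. The constants may also depend on $Q$, $\Delta$ and $q$.

*Proof.* Theorem 3.2 gives long-run mean square $O(h^2)$ and $\limsup_ke_k=O(h^{1/3})$. The upper bounds follow from Jensen's inequality for $q\le2$, and from $e_k^q=e_k^2e_k^{q-2}$ for $q\ge2$.

Theorem 5.2 gives a long-run $q$th moment of order at least $h^2\epsilon^{q-2}$, and it gives $\limsup_ke_k\ge\epsilon$. Take $\epsilon=h$ for $q\le2$, and a small multiple of $h^{1/3}$ in the other cases. ∎

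## 6 Summary & Future Directions

Under the assumptions of Iwakiri et al., with a fixed number of queries per period and no restriction on dimension, the $O(h)$ average error is optimal. The same order holds for the root mean square, but for no higher power mean. The optimal error of an individual iterate grows like $hK^{1/3}$ from an exact start, until it reaches constant size. A bounded gap at the initial point limits the asymptotic error to order $h^{1/3}$.

Our hard objectives have growing dimension, and their derivatives of order three and higher are not bounded uniformly in $h$. The optimal error of individual iterates in fixed dimension, or with bounded third derivatives, is not determined here.
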